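# Using Bootstrap Ranks to Square the Admissible Dimension in Heavy-Tailed Correlation Screening

Claude

*Autonomous unpublished manuscript*

Hall and Miller proposed two ways of listing variables: by empirical generalized correlation with the response, and by the upper end of a level $1-\alpha$ bootstrap prediction interval for the rank. They analyzed the first and used the second in their examples. We determine what the second gains. We treat polynomial generalized correlation, with weak and sufficiently sparse signals, finitely many moments, and dimension polynomial in the sample size $n$. In the worst case, up to factors $n^{o(1)}$, the bootstrap ordering tolerates the *square* of the number of variables tolerated by the direct ordering. This holds for each fixed $\alpha<2/e$ such that $\log(2/\alpha)$ is not an integer. No symmetric, monotone summary of a variable's bootstrap ranks does better. Ordering by a lower bootstrap limit for the correlation itself replaces the square by the power $\lceil\log(2/\alpha)\rceil$. In a model with independent Student's $t$ noise variables and a heavier-tailed response, the ordering based on ranks attains this power too. The squaring rests on a finite-sample inequality that holds for any ranking statistic.

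**Key Words:** Bagging; Moment conditions; Outliers; Prediction interval; Rank aggregation; Stability selection; Variable selection.

## 1. INTRODUCTION

Many screening methods assess the components of a $p$-vector $X_i$ one at a time, through their association with a response $Y_i$. Hall and Miller (2009a) measured that association by

$$\psi_j=\sup_{h\in\mathcal H}\frac{\operatorname{cov}\{h(X_{1j}),Y_1\}}{[\operatorname{var}\{h(X_{1j})\}]^{1/2}},\tag{1.1}$$

and ranked the empirical versions $\hat\psi_j$. For polynomials of degree at most $d$, and $p=O(n^\gamma)$, they showed that this ranking is sensitive on the scale $(n^{-1}\log n)^{1/2}$ if the data have $C>4d(\gamma+1)$ bounded moments.

The lists they reported were formed differently. They repeated the ranking in bootstrap resamples, and sorted the variables by the upper end, $\hat r_+(j)$, of a prediction interval for the rank. Is this list more accurate than the one from which it is derived, and if so, by how much?

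We answer this question under finite moment conditions. Suppose that the data have $C>2d+2$ bounded moments, that the polynomial bases are uniformly nondegenerate, and that boundedly many $\psi_j$ exceed the scale above. Let the number of resamples grow faster than $\log n$ and at most polynomially. Then each ordering that we study succeeds uniformly if

$$C>2d+2+2d\gamma/\ell,\tag{1.2}$$

and can fail if the inequality is reversed. For the direct ordering, which is our baseline, $\ell=1$. For $\hat r_+$, computed at level $1-\alpha$, we have $\ell=\min(2,k)$, where $k=\lceil\log(2/\alpha)\rceil$ and $\log(2/\alpha)$ is assumed not to be an integer. No symmetric, monotone summary of bootstrap ranks improves on $\ell=2$. However, a quantile of the bootstrapped correlations, available from the same computation, gives $\ell=k$.

Section 2 describes the mechanisms informally. Section 3 defines the orderings and gives an inequality for general ranking statistics. Section 4 evaluates the gains numerically, and Section 5 states the thresholds. Proofs are in the Appendix.

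Theory for marginal screening includes that of Fan and Lv (2008) and Fan, Feng, and Song (2011). Delaigle and Hall (2012) showed that heavy tails can confine ranking methods to polynomial dimension. Exponential dimension can be reached by changing the statistic, as in their work, that of Li et al. (2012), or the robust estimators surveyed by Lugosi and Mendelson (2019). Our question is what resampling achieves when the statistic is left alone. Hall and Miller (2009b) studied the bootstrap as an estimator of the distribution of a rank. Resampling was used for selection by Meinshausen and Bühlmann (2010), Shah and Samworth (2013), and Baranowski, Chen, and Fryzlewicz (2020), and its effect on reproducibility was studied by Sun and Melikechi (2026). The first two of these articles bound false selections by squaring a selection probability over disjoint half-samples. To our knowledge, neither the dimension threshold for an ordering by bootstrap ranks, nor a matching limit on all rank summaries, has been given before.

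## 2. MOTIVATING EXAMPLES

We think of the data as a table, with rows $i$, columns $j$, and cells $(i,j)$. The two examples are informal, and the Appendix makes them precise.

**Example 1** (Gross values)**:** Suppose that a column contains, with small probability $\epsilon$, a value large enough to imitate a signal. Direct ranking goes wrong when $p\epsilon$ is large. However, a resample omits $l$ given rows with probability about $e^{-l}$. A spurious correlation that persists in a proportion $1-\alpha/2$ of the resamples therefore needs $k=\lceil\log(2/\alpha)\rceil$ gross values. Calculations of this kind underlie Singh's (1998) breakdown theory for bootstrap quantiles. They suggest that the bootstrap should be safe while $p\epsilon^k$ is small.

**Example 2** (Crowding)**:** For ranks, that suggestion can be wrong. Take one signal and $G\approx1/\epsilon$ groups of noise variables. Each group has $G$ followers and one leader, whose correlation is slightly larger. Suppose that one row has gross values throughout one group, the leader's being largest.

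When a resample contains this row, that leader is first and the signal is in position $G+2$. When it omits the row, the signal is first and the leader is no worse than position $G+1$. The first case is the more frequent, so the leader's bootstrap rank is stochastically smaller than the signal's. About $\epsilon^{-2}$ variables have sufficed, regardless of $\alpha$.

## 3. METHODOLOGY

### 3.1 GENERALIZED CORRELATION AND THREE ORDERINGS

Let $Z_i=(X_i,Y_i)$, for $1\le i\le n$, be independent and identically distributed. Define $\hat\psi_j$ by (1.1) with empirical moments, interpreting $0/0$ as zero.

Draw $B$ independent resamples of size $n$, with replacement, and let $w_{mi}$ be the multiplicity of row $i$ in resample $m$. Write $\hat\psi_{mj}$ for the value of $\hat\psi_j$ in that resample, and $r_m(j)$ for its rank. The largest value has rank 1, and ties are broken by index. The original sample corresponds to $m=0$ and $w_{0i}=1$.

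Fix $\alpha\in(0,1]$ and put $\beta=\alpha/2$. Define

$$\begin{aligned}\hat r_+(j)&=\text{the }\lceil(1-\beta)B\rceil\text{th smallest of }r_1(j),\dots,r_B(j),\\ \hat\psi_-(j)&=\text{the }\lceil(1-\beta)B\rceil\text{th largest of }\hat\psi_{1j},\dots,\hat\psi_{Bj}.\end{aligned}$$

We order the variables by decreasing $\hat\psi_j$, by increasing $\hat r_+(j)$, or by decreasing $\hat\psi_-(j)$. Given disjoint index sets $\mathcal I_1$ and $\mathcal I_2$, an ordering *separates* if every member of $\mathcal I_2$ has a strictly better score than every member of $\mathcal I_1$. Otherwise it *fails*.

### 3.2 A PROPERTY OF BOOTSTRAP SHORTLISTS

In this subsection $r_m$ may be any permutation of $1,\dots,p$ computed from resample $m$ alone. Probabilities are conditional on the weights. Let $\omega$ be the minimum, over $i$, of the proportion of resamples that omit row $i$. Assume that $\omega>\beta$, and put $\lambda=\omega/(\omega-\beta)$.

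**Theorem 1.** *For all nonnegative measurable functions $f_1,\dots,f_p$ and all $R>0$,*

$$E\Bigg\{\sum_{j:\,\hat r_+(j)\le R}\ \frac1n\sum_{i=1}^nf_j(Z_i)\Bigg\}\le\lambda R\,\max_jE\{f_j(Z_1)\}.$$

For $R$ variables chosen before seeing the data, the corresponding bound has $\lambda=1$. Selection by $\hat r_+$ therefore costs only a constant factor, however large $p$ is.

The proof uses the resamples that omit a given row, as in Efron's (1992) jackknife-after-bootstrap. It is related in spirit to the facts that stability implies generalization (Bousquet and Elisseeff 2002) and that bagging gives stability (Soloff, Barber, and Willett 2024).

Now let $\mathcal B_1,\dots,\mathcal B_p$ be sets with $P(Z_1\in\mathcal B_j)\le\epsilon/n$. Call variable $j$ *contaminated* if $Z_i\in\mathcal B_j$ for some $i$.

**Corollary 1.** *Suppose that at most $q$ indices lie outside $\mathcal I_1$. Let $\delta$ be the probability that some resample ranks an uncontaminated member of $\mathcal I_1$ ahead of an uncontaminated member of $\mathcal I_2$. Then ordering by $\hat r_+$ fails with probability at most*

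$$\delta+(1+\lambda)(q+p^{1/2})\,\epsilon.$$

A union bound would give $\delta+p\epsilon$. The improvement needs no assumption on the dependence among the variables.

## 4. NUMERICAL PROPERTIES

The figures in this section are evaluations of our formulas, not simulation results. If $B/\log n\to\infty$ then $\omega\to e^{-1}$ in probability. The limit of $\lambda$ is then $1.03$, $1.07$, and $1.16$ for $\alpha=0.02$, $0.05$, and $0.1$, the values used by Hall and Miller (2009a).

In their cardiomyopathy data, $\log p/\log n$ is about $2.6$. Table 1 evaluates the asymptotic moment requirements at a comparable value of $\gamma$.

*Table 1. Value that $C$ must exceed when $\gamma=2.5$ and $\alpha=0.02$. The last three columns are the thresholds (1.2), under the assumptions stated there.*

| | $4d(\gamma+1)$ | $\hat\psi_j$ | $\hat r_+$ | $\hat\psi_-$ |
|---|---|---|---|---|
| $d=1$ | 14 | 9 | 6.5 | 5 |
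| $d=3$ | 42 | 23 | 15.5 | 11 |

## 5. THEORETICAL PROPERTIES

Let $\mathcal H$ be the polynomials of degree at most $d\ge1$. Fix $a,b>0$ with $a^{-1}+b^{-1}<\frac12$, and a constant $K$ that is sufficiently large, depending on $d$. Let $\mathcal P_n$ be the class of distributions of $(X_1,Y_1)$ for which

$$\begin{aligned}&\text{(a) } EY_1=0,\quad E|Y_1|^b\le K,\quad\text{and}\quad \max_jE|X_{1j}|^{ad}\le K;\\&\text{(b) for each } j,\text{ all eigenvalues of }\operatorname{cov}(X_{1j},\dots,X_{1j}^d)\text{ are at least }K^{-1};\\&\text{(c) at most } q \text{ of the values }\psi_j\text{ exceed }\tau.\end{aligned}\tag{5.1}$$

Put $\mathcal I_1=\{j:\psi_j\le\tau\}$ and $\mathcal I_2=\{j:\psi_j\ge2\tau\}$. Of the remaining quantities we assume:

$$\begin{aligned}&\text{(a) } p=n^{\gamma+o(1)}\text{ and }q=n^{\nu+o(1)},\text{ where }\gamma>0\text{ and }1\le q\le p;\\&\text{(b) } B/\log n\to\infty\text{ and }B\le n^K;\\&\text{(c) } \alpha\text{ is fixed and }\log(2/\alpha)\text{ is not an integer};\\&\text{(d) } \tau=n^{-\kappa+o(1)}\ge A(n^{-1}\log n)^{1/2},\text{ where }\tfrac12-b^{-1}<\kappa\le\tfrac12.\end{aligned}\tag{5.2}$$

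Here $A$ is a sufficiently large constant, depending on $a,b,d,K$, and $\gamma$. Define

$$k=\lceil\log(2/\alpha)\rceil,\qquad\gamma_0=a(1-\kappa-b^{-1})-1.$$

Then $e^{-k}<\beta<e^{1-k}$ and $\gamma_0>0$.

**Theorem 2.** *Assume (5.2). Let $\ell=1$ for the ordering by $\hat\psi_j$, $\ell=\min(2,k)$ for the ordering by $\hat r_+$, and $\ell=k$ for the ordering by $\hat\psi_-$.*

*(i) If $\max(\nu,\gamma/\ell)<\gamma_0$, the probability of failure converges to zero uniformly over $\mathcal P_n$.*

*(ii) If $\max(\nu,\gamma/\ell)>\gamma_0$, its supremum over $\mathcal P_n$ is bounded away from zero for large $n$.*

Thus, if $\alpha<2/e$ and $\nu<\gamma_0$, the critical dimensions for the three orderings are $n^{\gamma_0}$, $n^{2\gamma_0}$, and $n^{k\gamma_0}$. Taking $ad=b=C$, $\kappa=\frac12$, and $\nu=0$ gives (1.2). In that case, for any $C>2d+2$ and any $\gamma$, the ordering by $\hat\psi_-$ succeeds for a suitable fixed $\alpha$.

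One might hope to pass the square by using the ranks differently. Call $F\{r_1(j),\dots,r_B(j)\}$ a *rank summary* if $F$ is symmetric and nondecreasing in each argument, with small values preferred. Examples are quantiles of the ranks, their mean, and the frequency with which a variable misses the top $R$ places. The last is the bootstrap form of stability selection.

**Theorem 3.** *Assume (5.2) and $\max(\nu,\gamma/2)>\gamma_0$. There are distributions in $\mathcal P_n$ under which, with probability at least $(4e)^{-1}-o(1)$, all rank summaries fail simultaneously.*

Therefore $\hat r_+$, with $\alpha<2/e$, has the best worst-case threshold of any rank summary. The median rank corresponds to $\alpha=1$ and $k=1$, and has the same threshold as the direct ordering.

The distributions in Theorem 3 have dependent noise variables. In the following model with independent noise, $\hat r_+$ gains the full factor $k$.

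**Theorem 4.** *Assume (5.2)(a)–(c), with $q$ fixed. Let each $X_{1j}$ have Student's $t$ distribution with $ad$ degrees of freedom, and let $Y_1$ have Student's $t$ distribution with $b<a$ degrees of freedom. Let $\tau=n^{-\kappa}$, where $\frac12-b^{-1}+a^{-1}<\kappa<\frac12$. Suppose that $2\tau\le\psi_j\le3\tau$ for $j\le q$, and that the other components are independent of one another and of $(X_{11},\dots,X_{1q},Y_1)$.*

*Put $\gamma_1=a(1-\kappa-b^{-1})$. Let $\ell=1$ for $\hat\psi_j$, and $\ell=k$ for both $\hat r_+$ and $\hat\psi_-$. Then the probability of separation converges to 1 if $\gamma<\ell\gamma_1$, and to 0 if $\gamma>\ell\gamma_1$.*

We do not treat cases of equality in these thresholds.

## APPENDIX: PROOFS

### A.1 PROOFS OF THEOREM 1 AND COROLLARY 1

Let $O_i=\{m\ge1:w_{mi}=0\}$. If $\hat r_+(j)\le R$, then $r_m(j)>R$ in at most $\beta B$ resamples. Hence

$$(|O_i|-\beta B)\,I\{\hat r_+(j)\le R\}\le\sum_{m\in O_i}I\{r_m(j)\le R\}.$$

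For $m\in O_i$, the permutation $r_m$ is independent of $Z_i$. Multiply by $f_j(Z_i)$, take expectations, and sum over $j$. Since $\sum_jP\{r_m(j)\le R\}\le R$, we obtain

$$E\sum_jf_j(Z_i)I\{\hat r_+(j)\le R\}\le\frac{|O_i|}{|O_i|-\beta B}\,R\max_jEf_j(Z_1).$$

The ratio is at most $\lambda$. Averaging over $i$ proves Theorem 1.

For the corollary, put $R=q+p^{1/2}$ and exclude four events:

- the event defining $\delta$;
- that a member of $\mathcal I_2$ is contaminated, which has probability at most $q\epsilon$;
- that more than $p^{1/2}$ variables are contaminated, which has probability at most $p^{1/2}\epsilon$, by Markov's inequality;
- that a contaminated variable has $\hat r_+(j)\le R$, which has probability at most $\lambda R\epsilon$, by Theorem 1 with $f_j=nI_{\mathcal B_j}$.

Outside these events, each member of $\mathcal I_2$ has rank at most $R$ in every resample. Its value of $\hat r_+$ is therefore smaller than that of any contaminated variable. It also precedes each uncontaminated member of $\mathcal I_1$ in every resample, and these strict inequalities pass to the order statistics. ∎

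### A.2 AN EXPANSION VALID IN ALL RESAMPLES

"With high probability" means with probability tending to 1, uniformly over the distributions considered. Constants $c$ and $c'$ may change from line to line.

With high probability,

$$\max_iw_{mi}\le\log n\quad\text{and}\quad\sum_iw_{mi}^2\le3n\qquad\text{for all }m.\tag{A.1}$$

Indeed, $P(w_{mi}\ge l)\le1/l!$. Also, $\sum_i\min(w_{mi},\log n)^2$ has mean at most $2n$, and changes by at most $2\log n$ when one draw is altered, so the bounded differences inequality applies. Both exceptional probabilities are smaller than any power of $n$.

Next, fix an integer $L$. Since $B/\log n\to\infty$, Hoeffding's inequality and a union bound show that with high probability, uniformly over sets $S$ of at most $L$ rows and over $i$,

$$\begin{aligned}B^{-1}\#\{m\ge1:\text{resample }m\text{ omits }S\}&=e^{-|S|}+o(1),\\B^{-1}\#\{m\ge1:w_{mi}=1\}&=e^{-1}+o(1).\end{aligned}\tag{A.2}$$

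Let $V_{ij}=(X_{ij},\dots,X_{ij}^d)^{\mathrm T}$ have covariance matrix $\Sigma_j$, and put

$$U_{ij}=\Sigma_j^{-1/2}(V_{ij}-EV_{ij}),\qquad\mu_j=E(U_{ij}Y_i).$$

Then $\psi_j=\|\mu_j\|$. Write $\Lambda=(\log n)^3$, and call cell $(i,j)$ *$t$-wild* if

$$\|U_{ij}\|\max(|Y_i|,n^{1/2}t)>nt/\Lambda.$$

With $\sum'$ denoting summation over the $t$-wild cells of column $j$, define

$$\Delta_{mj}=n^{-1}{\sum}'w_{mi}U_{ij}Y_i,\qquad\Gamma_{mj}=n^{-1}{\sum}'w_{mi}\|U_{ij}\|^2.$$

**Lemma.** *Assume (5.1)(a),(b) and (5.2)(a),(b), and let $t=t_n\ge A(n^{-1}\log n)^{1/2}$. With high probability, for all $0\le m\le B$ and all $j$ such that $\Gamma_{mj}\le1/\log n$,*

$$\big|\hat\psi_{mj}-\|\mu_j+\Delta_{mj}\|\big|\le\tfrac1{50}\big(t+\|\mu_j+\Delta_{mj}\|\big).\tag{A.3}$$

*Proof.* Define $s>2$ by $s^{-1}=a^{-1}+b^{-1}$. Both $E\|U_{ij}\|^a$ and, by Hölder's inequality, $E\|U_{ij}Y_i\|^s$ are bounded. A cell is therefore wild with probability at most $c(\Lambda/n^{1/2})^s=o(n^{-1})$. Let $\chi$ indicate that it is not wild, and drop subscripts. Hölder's inequality gives

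$$E(\chi UY)=\mu_j+o(n^{-1/2}),\qquad E(\chi U)=o(1),\qquad E(\chi UU^{\mathrm T})=I_d+o(1).$$

Similarly, $Y'=YI(|Y|\le nt/\Lambda)$ has mean $o(n^{-1/2})$, and with high probability $Y_i'=Y_i$ for all $i$.

Condition on weights satisfying (A.1). For independent and identically distributed $\xi_i$ with $|\xi_i|\le M$ and $E\xi_i^2\le\sigma^2$, Bernstein's inequality gives

$$P\Big(\Big|n^{-1}\sum_iw_{mi}\xi_i-E\xi_1\Big|>x\Big)\le2\exp\Big\{-c\min\Big(\frac{nx^2}{\sigma^2},\frac{nx}{M\log n}\Big)\Big\}.$$

For $Y'$ and the components of $\chi UY$, take $M=nt/\Lambda$, $\sigma^2=O(1)$, and $x=t/(200d)$. The bound is then at most $2\exp[-c'\min\{A^2\log n,(\log n)^2\}]$. For the components of $\chi U$ and $\chi UU^{\mathrm T}$, take $M=\sigma^2=n/\Lambda^2$ and $x=1/\log n$. The bound is then $2\exp\{-c(\log n)^4\}$. If $A$ is large, these bounds sum to $o(1)$ over all $m$ and $j$.

Wild cells contribute at most $\Gamma_{mj}^{1/2}$ to the norm of the resample mean of $U$, and at most $\Gamma_{mj}$ to that of $UU^{\mathrm T}$. So if $\Gamma_{mj}\le1/\log n$, the resample mean of $U$ is $o(1)$, and its covariance matrix is $\hat\Sigma=I_d+o(1)$. The resample mean of $Y$ is at most $t$ in absolute value. Hence the resample covariance $\hat c$ of $U$ and $Y$ satisfies

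$$\|\hat c-\mu_j-\Delta_{mj}\|\le t/100.$$

Since $\hat\psi_{mj}=\|\hat\Sigma^{-1/2}\hat c\|$, (A.3) follows. ∎

### A.3 PROOF OF THEOREM 2(i)

Put $y=n^{1/b}\log n$. With high probability $\max_i|Y_i|\le y$, and by (5.2)(d), $n^{1/2}\tau\le y$ for large $n$. Every $\tau$-wild cell is then *large*, meaning that $\|U_{ij}\|>n\tau/(\Lambda y)$. By Markov's inequality, a cell is large with probability at most $\epsilon/n$, where

$$\epsilon=cn(\Lambda y/n\tau)^a=n^{-\gamma_0+o(1)}.$$

By the lemma, with high probability, whenever resample $m$ contains no large cell of column $j$,

$$\hat\psi_{mj}\le1.1\tau\ \text{ if }j\in\mathcal I_1,\qquad\hat\psi_{mj}\ge1.9\tau\ \text{ if }j\in\mathcal I_2.\tag{A.4}$$

If $\gamma<\gamma_0$, then $p\epsilon\to0$. With high probability there are no large cells, and all three orderings separate. This covers every case with $\ell=1$.

Suppose that $\nu<\gamma_0$ and $\gamma<k\gamma_0$, so that $q\epsilon+p\epsilon^k\to0$. With high probability no column in $\mathcal I_2$ has a large cell, and no column has $k$ of them. By (A.2), the large cells of any one column are all omitted from a proportion at least $e^{1-k}-o(1)>\beta$ of the resamples. By (A.4), $\hat\psi_-\le1.1\tau$ on $\mathcal I_1$ and $\hat\psi_-\ge1.9\tau$ on $\mathcal I_2$.

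Finally, suppose that $k\ge2$, $\nu<\gamma_0$, and $\gamma<2\gamma_0$. Apply Corollary 1, with contamination meaning the presence of a large cell. Since $\beta<e^{-1}$, (A.2) shows that with high probability $\omega>\beta$ and $\lambda$ is bounded. By (A.4), $E\delta\to0$. Also $(q+p^{1/2})\epsilon\to0$. Hence $\hat r_+$ separates with high probability. ∎

### A.4 PROOFS OF THEOREM 2(ii) AND THEOREM 3

We use three members of one family of distributions. Let $\phi$ be the Legendre polynomial of degree $d$, with positive leading coefficient and unit variance under the uniform law on $[-1,1]$. Let $\Sigma$ be the covariance matrix of $(X,\dots,X^d)$ under that law. Put $v=\Sigma^{-1/2}(0,\dots,0,1)^{\mathrm T}$ and $u=v/\|v\|$. Let $G=\lceil n^{\gamma_0+\eta}\rceil$, where $\eta>0$ is small.

Column $j$ is assigned a parameter $\theta_j\in[-3\tau,3\tau]$ and a strength $c_j\in[3,20]$. Rows are of two kinds.

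- With probability $1-n^{-1}$ a row is *ordinary*. Then $Y=\pm1$ with equal probabilities. Given $Y$, the $X_j$ are independent, with densities $\frac12\{1+\theta_jY\phi(x)\}$ on $[-1,1]$.
- With probability $n^{-1}$ it is *special*. Then $Y=\pm n^{1/b}$ with equal probabilities. A random set of columns, independent of the sign and containing each column with probability at most $1/G$, is *planted*. Planted entries equal $\{c_jn^{1-1/b}\tau/\|v\|\}^{1/d}$, and the others are zero.

We have $EY=0$ and $E|Y|^b\le2$. Special rows contribute $O\{(n^{1-1/b}\tau)^a/(nG)\}=o(1)$ to $E|X_j|^{ad}$. Hence $\Sigma_j\to\Sigma$, and (5.1)(a),(b) hold for large $n$.

By symmetry, special rows contribute nothing to $E(V_{ij}Y_i)$. Because $\phi$ is orthogonal to lower powers and has unit variance, $\mu_j=\theta_j\{u+o(1)\}$. In particular $\psi_j=|\theta_j|\{1+o(1)\}$, which gives (5.1)(c) in each construction below.

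For large $n$ the $\tau$-wild cells are exactly the planted ones. A planted cell with positive response satisfies

$$n^{-1}U_{ij}Y_i=c_j\tau\{u+o(1)\},\qquad n^{-1}\|U_{ij}\|^2=O(n^{1-2/b}\tau^2).$$

The last quantity decreases polynomially, by (5.2)(d).

Let $\mathcal E_l$ be the event that there are exactly $l$ special rows, all with positive response. Then $P(\mathcal E_l)\to(e\,2^l\,l!)^{-1}$. Let $W_{mj}$ be the total multiplicity, in resample $m$, of the planted cells of column $j$. On $\mathcal E_l$, outside an event of probability $o(1)$, (A.1) and the lemma give

$$|\hat\psi_{mj}-T_{mj}|\le(\tau+T_{mj})/40,\qquad T_{mj}=|\theta_j+c_j\tau W_{mj}|,\tag{A.5}$$

for all $m$ and $j$. Below we work on the event where (A.2) and (A.5) hold.

*Construction 1: $\gamma>l\gamma_0$.* Let $\theta_1=3\tau$, and $\theta_j=0$ otherwise. Plant the columns $j\ge2$ independently, with probability $1/G$ and strength 10. For small $\eta$, $pG^{-l}\to\infty$. So, given $\mathcal E_l$, with high probability some column $j$ is planted in all $l$ special rows.

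Taking $l=1$ gives $\hat\psi_j>\hat\psi_1$, so the direct ordering fails.

Taking $l=k$, a proportion $1-e^{-k}+o(1)>1-\beta$ of the resamples contain a special row. Hence $\hat\psi_-(j)\ge9\tau>\hat\psi_-(1)$, and the ordering by $\hat\psi_-$ fails.

If $l=k=1$, let $H$ be the number of planted columns. They fill the first $H$ places in a proportion greater than $1-\beta\ge\beta$ of the resamples. Hence $\hat r_+(j)\le H<\hat r_+(1)$, and the ordering by $\hat r_+$ fails.

*Construction 2: $\gamma>2\gamma_0$.* Choose $\eta$ so that $1+G+G^2\le p$ for large $n$. Let $\theta_1=3\tau$. Among the other columns form $G$ groups. Each has one leader, with $\theta_j=\tau/2$ and strength 20, and $G$ followers, with $\theta_j=0$ and strength 10. Any remaining columns have $\theta_j=0$. A special row plants one group, chosen uniformly.

On $\mathcal E_1$, let $j$ be the planted leader, and let $B_0$ be the number of resamples omitting the special row. By (A.2), $B_0<B/2$. By (A.5), in these resamples $r_m(1)=1$ and $r_m(j)\le G+1$. In all the others, $r_m(j)=1$ and $r_m(1)=G+2$.

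Thus the sorted ranks of $j\in\mathcal I_1$ are, coordinate by coordinate, no larger than those of $1\in\mathcal I_2$. Every rank summary fails.

*Construction 3: $\nu>\gamma_0$.* Choose $\eta$ so that $2G\le q$ for large $n$. Form $G$ pairs of columns. Each has a signal, with $\theta_j=-3\tau$ and strength 3, and a partner, with $\theta_j=\tau/2$ and strength 10. All other columns have $\theta_j=\tau/2$. A special row plants one pair, chosen uniformly.

On $\mathcal E_1$, let $B_0$ and $B_1$ count the resamples in which the special row has multiplicity 0 and 1. By (A.5), the planted partner has rank 1 in all but at most $B_0$ resamples. In $B_1$ resamples the planted signal has $T_{mj}=0$, and hence rank $p$.

Multiplicity 1 is more probable than multiplicity 0, so $B_0\le B_1$ with conditional probability at least $\frac12$. In that case the partner's sorted ranks are no larger than the signal's, and every rank summary fails. Together with Construction 2, this proves Theorem 3, and hence Theorem 2(ii) for $\hat r_+$ when $k\ge2$.

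If $k\ge2$, then also $B_1>\beta B$, by (A.2). The planted signal then has $\hat\psi_-\le\tau/40$, whereas its partner has $\hat\psi_-\ge0.4\tau$. So the ordering by $\hat\psi_-$ fails too. When $\ell=1$, Construction 1 suffices, because $\nu\le\gamma$. This completes the proof of Theorem 2(ii). ∎

### A.5 PROOF OF THEOREM 4

The lemma applies with slightly smaller values of $a$ and $b$, and a suitable $K$. A cell is $\tau$-wild with probability $o(n^{-1})$, and $q$ is fixed. So with high probability

$$1.9\tau\le\hat\psi_{mj}\le3.1\tau\qquad\text{for all }m\text{ and all }j\le q.\tag{A.6}$$

Fix $L\ge k$ with $e^{1-k}-e^{-L}>\beta$. Call the rows with the $L$ largest responses the *top* rows. With high probability their responses lie in $[n^{1/b}/\log n,\ n^{1/b}\log n]$. Also, with high probability $\sum_i|Y_i|^a\le n^{a/b}\log n$, since $|Y_1|^a$ is in the domain of normal attraction of a stable law of index $b/a<1$. Condition on responses with these properties. The cells of the noise columns $j>q$ remain independent.

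Let $t=n^{-\kappa'}$, where $\kappa'$ lies in the open interval allowed for $\kappa$. Put $\epsilon(t)=(n^{1-1/b}t)^{-a}$, so that $\epsilon(\tau)=n^{-\gamma_1}$. Since $P(\|U_{ij}\|>x)\le cx^{-a}$, the expected number of $t$-wild cells in a noise column is at most

$$c(\Lambda/nt)^a\sum_i\{|Y_i|^a+(n^{1/2}t)^a\}\le\epsilon(t)\,n^{o(1)}.$$

Here we used $\kappa'>\frac12-b^{-1}+a^{-1}$. Markov's inequality, a union bound, and the lemma give the following, with high probability.

**(U)** At most $p\epsilon(t)n^{o(1)}$ noise columns contain a $t$-wild cell. If $p\epsilon(t)^l$ decreases polynomially, none contains $l$ of them. A noise column has $\hat\psi_{mj}\le t/50$ in every resample that omits its $t$-wild cells.

Define $v$ as in Section A.4, but using the Student distribution of $X_{1j}$. Call a cell in a top row a *hit* if $X_{ij}>0$ and $10\le\|v\|X_{ij}^dY_i/(nt)\le20$. This has probability $\epsilon(t)n^{o(1)}$.

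Let $S$ be a set of $l$ top rows. With probability $\epsilon(t)^ln^{o(1)}$, a noise column has hits throughout $S$ and no other $t$-wild cell. For such a column, $\Gamma_{mj}\le n^{1-2/b+o(1)}t^2$, which decreases polynomially. Its hits contribute to $\Delta_{mj}$ in asymptotically the same direction $v$, so $\|\Delta_{mj}\|\ge\{10-o(1)\}t$ whenever resample $m$ meets $S$. Binomial concentration and the lemma give the following, with high probability.

**(L)** If $p\epsilon(t)^l$ increases polynomially, then for each such $S$ there are at least $p\epsilon(t)^ln^{o(1)}$ noise columns with $\hat\psi_{mj}\ge9t$ in every resample that meets $S$, including $m=0$.

If $\gamma<\gamma_1$, then (U) with $t=\tau$, together with (A.6), shows that all three orderings separate. If $\gamma>\gamma_1$, then (L) with $t=\tau$ and $l=1$ shows that the direct ordering fails.

Suppose that $\gamma_1\le\gamma<k\gamma_1$. Take $t=\tau n^{-x}$, with $x>0$ so small that $t$ is admissible and $\gamma<k(\gamma_1-ax)$. By (U), each noise column has fewer than $k$ cells that are $t$-wild. By (A.2), a proportion at least $e^{1-k}-e^{-L}-o(1)>\beta$ of the resamples omit these cells and contain a top row.

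In those resamples the column has $\hat\psi_{mj}\le t/50$, and by (L) with $l=1$ its rank is at least $n^{\gamma-\gamma_1+ax+o(1)}$. On the other hand, (U) at level $\tau$ and (A.6) show that each signal has rank at most $q+n^{\gamma-\gamma_1+o(1)}$ in every resample. Hence both $\hat\psi_-$ and $\hat r_+$ separate.

Finally, suppose that $\gamma>k\gamma_1$. Take $t=\tau n^x$, with $x>0$ so small that $t$ is admissible and $\gamma>k(\gamma_1+ax)$. By (L) with $l=k$, some noise column has $\hat\psi_{mj}\ge9t$ in a proportion at least $1-e^{-k}-o(1)>1-\beta$ of the resamples. By (A.6), the ordering by $\hat\psi_-$ fails.

By (U), that column's rank in those resamples is at most $n^{\gamma-\gamma_1-ax+o(1)}$. By (L) at level $\tau$, each signal has rank at least $n^{\gamma-\gamma_1+o(1)}$ whenever the row with the largest response is drawn. This happens in a proportion $1-e^{-1}+o(1)>\beta$ of the resamples, so the ordering by $\hat r_+$ fails too. ∎
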